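# Variational inequalities over time-varying unbalanced digraphs: a counterexample, a repaired algorithm and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main theorem of Zhang, Tang, Tu and Hong (2024), which asserts that a rescaled projection algorithm solves strictly monotone variational inequalities over time-varying unbalanced digraphs. The theorem is false as stated, and we give a two-agent counterexample. We then prove two corrected versions by one short argument. Both assume a product of compact convex sets, a continuous strictly monotone mapping, vanishing nonsummable stepsizes, and uniformly jointly strongly connected digraphs with self-loops and row-stochastic weights bounded below. First, if no agent averages its own block and the rescaling is dropped, convergence holds with no further assumption. Second, the original algorithm converges if the absolute probability sequence of the weights converges. This condition is also necessary for the original assertion to hold for all admissible problems, initial estimates and stepsizes.

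**Keywords** Variational inequality · Distributed computation · Row-stochastic weights · Counterexample

## 1 Introduction

Given a set $K\subset\mathbb R^N$ and a mapping $F$, the variational inequality $\mathrm{VI}(K,F)$ asks for $x^*\in K$ with

$$(x-x^*)^{\mathrm T}F(x^*)\ge 0,\qquad \forall x\in K. \tag{1}$$

In the model of Zhang, Tang, Tu and Hong [1], $K$ is a product, and each agent of a network knows one factor of $K$ and the matching block of $F$. The main application is Nash equilibrium seeking [2].

Much of the literature combines averaging with projected steps. Ye and Hu [3] used leader-following estimates in continuous time. Salehisadaghiani and Pavel [4] studied random gossip on a fixed digraph, with each player leaving its own action out of the averaging. For strongly monotone games, Bianchi and Grammatico treated time-varying balanced graphs [5] and fixed unbalanced ones [6]. In [6], each step is divided by an online estimate of the Perron vector, an idea taken from [7].

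Graphs that are both time-varying and unbalanced are harder. For zero-sum games between subnetworks, Lou et al. [8] showed that equal stepsizes can fail. They found a correct rescaling, which depends on future weights, and made it implementable for periodic weights and for weights with a common left eigenvector. Such graphs are also considered in [9] for strongly monotone games (according to [1]) and in [10] for optimization.

Theorem 2 of [1] asserts that the online rescaling works on every uniformly jointly strongly connected sequence. Our aim was a simpler proof of this theorem. **The theorem is false, so it cannot be proved as stated.** We prove the following instead, under the standing assumptions of Sect. 3.

- After a small change to the algorithm, the full conclusion of [1, Theorem 2] holds under all of its hypotheses. Neither Lipschitz continuity nor square-summable stepsizes are needed (Theorem 1(a)).
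- The same proof covers the unchanged algorithm when the absolute probability sequence converges (Theorem 1(b)). For every other graph sequence, some admissible problem, initial point and stepsizes make it fail (Theorem 2).
- For any admissible stepsizes, the unchanged algorithm can fail with two agents, a complete graph and a strongly monotone linear mapping (Theorem 3).

Sections 2 and 3 set up the model and the two algorithms. Section 4 contains the analysis, and Sect. 5 compares it with earlier work. The counterexample in Sect. 6 needs only the definition of the algorithm. Section 7 concludes.

## 2 Preliminaries

### 2.1 Convex analysis

Norms are Euclidean, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-one vector. For a nonempty closed convex set $C$, the projection $\Pi_C$ is nonexpansive and the distance function $d_C$ is convex.

A mapping $F$ is strictly monotone on $K$ if $(x-y)^{\mathrm T}(F(x)-F(y))>0$ for all distinct $x,y\in K$. If $K$ is nonempty, compact and convex and $F$ is continuous, then (1) has a solution $x^*$ [2, Corollary 2.2.5]. Under strict monotonicity it is unique, and

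$$h(x):=(x-x^*)^{\mathrm T}F(x)>(x-x^*)^{\mathrm T}F(x^*)\ge0,\qquad \forall x\in K\setminus\{x^*\}. \tag{2}$$

### 2.2 Graph theory

Digraphs have node set $\mathcal N=\{1,\dots,n\}$, and an edge $(j,i)$ lets $i$ receive from $j$. A vector is stochastic if it is nonnegative and sums to one. A matrix is row-stochastic if its rows are stochastic.

For $u\in\mathbb R^n$, put $\operatorname{osc}u=\max_ju_j-\min_ju_j$. This is a seminorm. Multiplying $u$ by a row-stochastic matrix cannot raise its largest entry or lower its smallest entry.

## 3 Computing model and algorithms

Let $K=K_1\times\cdots\times K_n$, with each $K_i\subset\mathbb R^{N_i}$ nonempty, compact and convex. Split $F=\mathrm{col}(F_1,\dots,F_n)$ accordingly. Agent $i$ knows $K_i$ and $F_i$, and at time $k$ it communicates over a digraph $\mathcal G_k$ with weights $W(k)=[w_{ij}(k)]$.

**Assumption 1** $F$ is continuous on $\mathbb R^N$ and strictly monotone on $K$.

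**Assumption 2** Each $\mathcal G_k$ has all self-loops. For some $\varrho\ge1$, the union of any $\varrho$ consecutive graphs is strongly connected.

**Assumption 3** Each $W(k)$ is row-stochastic. For some $\eta\in(0,1)$, $w_{ij}(k)\ge\eta$ if $(j,i)$ is an edge of $\mathcal G_k$, and $w_{ij}(k)=0$ otherwise.

These are the assumptions of [1], with Lipschitz continuity weakened to continuity. There, connectivity is phrased through compositions of graphs, which is equivalent in the presence of self-loops. A mapping given only on $K$ can be extended as $F\circ\Pi_K$.

Agent $i$ holds an estimate $x^i(k)=\mathrm{col}(x^i_1(k),\dots,x^i_n(k))$ of $x^*$. It forms an aggregate $\hat x^i(k)$ and updates

$$x^i_i(k+1)=\Pi_{K_i}\big(\hat x^i_i(k)-\alpha_i(k)F_i(\hat x^i(k))\big),\qquad x^i_l(k+1)=\hat x^i_l(k)\quad(l\ne i). \tag{3}$$

**Algorithm A** (from [1]). With $z^i(0)=e_i$, use (3) with

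$$\hat x^i(k)=\sum_jw_{ij}(k)x^j(k),\qquad \alpha_i(k)=\frac{\tau_k}{z^i_i(k)},\qquad z^i(k+1)=\sum_jw_{ij}(k)z^j(k).$$

**Algorithm B** (the repair). Use (3) with

$$\hat x^i_i(k)=x^i_i(k),\qquad \hat x^i_l(k)=\sum_jw_{ij}(k)x^j_l(k)\quad(l\ne i),\qquad \alpha_i(k)=\tau_k.$$

Thus Algorithm B drops $z$ and exempts each agent's own block from averaging. The latter idea appears in [3, 4].

The stepsizes $\tau_k$ are positive and satisfy

$$\tau_k\to0,\qquad \sum_k\tau_k=\infty. \tag{4}$$

Theorem 2 of [1] asserts that Algorithm A gives $x^i(k)\to x^*$ for all $i$ when $F$ is also Lipschitz and the stepsizes satisfy the stronger condition

$$\sum_k\tau_k^2<\infty,\qquad \sum_k\tau_k=\infty. \tag{5}$$

We analyze both algorithms together, one block at a time. For Algorithm A let $P_i(k)=W(k)$. For Algorithm B let $P_i(k)$ be $W(k)$ with its $i$th row replaced by $e_i^{\mathrm T}$. In both cases,

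$$\hat x^j_i(k)=\sum_l[P_i(k)]_{jl}\,x^l_i(k).$$

Write $\Phi_i(t,k)=P_i(t-1)\cdots P_i(k)$, with $\Phi_i(k,k)=I$, and set $m=n\varrho$ and $\delta=\eta^m$. The next lemma is classical [11], and we prove it for completeness.

**Lemma 1** *Under Assumptions 2–3, the following hold for both algorithms and all $i,k$.*

1. *Every entry of column $i$ of $\Phi_i(k+m,k)$ is at least $\delta$.*
2. *If $u(s+1)=P_i(s)u(s)+r(s)$ in $\mathbb R^n$, then*
$$\operatorname{osc}u(k+m)\le(1-\delta)\operatorname{osc}u(k)+\sum_{s=k}^{k+m-1}\operatorname{osc}r(s).$$
*In particular, $\operatorname{osc}u(k)\to0$ if $u$ is bounded and $r(k)\to0$.*
3. *As $t\to\infty$, $\Phi_i(t,k)\to\mathbf 1\pi^i(k)^{\mathrm T}$, where $\pi^i(k)$ is stochastic, $\pi^i_i(k)\ge\delta$, and $\pi^i(k)^{\mathrm T}=\pi^i(k+1)^{\mathrm T}P_i(k)$.*

*Proof* (1) The set $\{j:[\Phi_i(t,k)]_{ji}>0\}$ contains $i$ and, because of the self-loops, never shrinks as $t$ grows. Unless it equals $\mathcal N$, some edge leaves it within the next $\varrho$ steps. That edge ends at a node $j\ne i$, so $P_i$ retains it and the set grows. After $m$ steps the column is therefore positive, and its entries are at least $\eta^m$.

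(2) By (1), $\Phi_i(k+m,k)=\delta\mathbf 1e_i^{\mathrm T}+(1-\delta)Q$ with $Q$ row-stochastic. This gives the inequality. Taking upper limits gives the last claim.

(3) In each column of $\Phi_i(t,k)$, the maximum is nonincreasing in $t$ and the minimum is nondecreasing. Their difference tends to zero by (2). Hence the limit exists, and $\pi^i_i(k)\ge\delta$ by (1). Finally, let $t\to\infty$ in $\Phi_i(t,k)=\Phi_i(t,k+1)P_i(k)$. □

For Algorithm B, $\pi^i(k)=e_i$. For Algorithm A, all the $\pi^i(k)$ equal one vector $\pi(k)$, the *absolute probability sequence* of $\{W(k)\}$. Also, $z^i_i(k)=[\Phi_i(k,0)]_{ii}$ is at least $\delta$, by the self-loops for $k\le m$ and by Lemma 1(1) afterwards, and it tends to $\pi_i(0)$.

Define the *gain* of block $i$ by

$$g_i(k)=\frac{\pi^i_i(k+1)\,\alpha_i(k)}{\tau_k}=\begin{cases}\pi_i(k+1)/z^i_i(k)&\text{for Algorithm A},\\ 1&\text{for Algorithm B}.\end{cases}$$

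It lies in $[\delta,1/\delta]$. Note that $z^i_i(k)$ estimates $\pi_i(0)$, whereas a unit gain would require $\pi_i(k+1)$.

## 4 Performance analysis

Let $y(k)=\mathrm{col}(x^1_1(k),\dots,x^n_n(k))$, which lies in $K$ for $k\ge1$. We begin with consensus. This part of [1, Theorem 2] is correct, and the distance argument below follows the idea of [1, Lemma 5].

**Lemma 2** *Let Assumptions 1–3 hold and $\tau_k\to0$. For both algorithms, the estimates are bounded, and $x^j(k)-y(k)\to0$ and $\hat x^j(k)-y(k)\to0$ for every $j$.*

*Proof* Fix a block $i$ and put $d_j(k)=d_{K_i}(x^j_i(k))$. For $k\ge1$ we have $d_i(k)=0$, and convexity gives $d(k+1)\le P_i(k)d(k)$ entrywise. By Lemma 1(1),

$$\max_jd_j(k+m)\le(1-\delta)\max_jd_j(k).$$

So $d(k)\to0$. Since this holds for every block, the estimates are bounded, and so is $F_i(\hat x^i(k))$. Hence

$$\|x^i_i(k+1)-\hat x^i_i(k)\|\le d_{K_i}(\hat x^i_i(k))+\alpha_i(k)\|F_i(\hat x^i(k))\|\to0. \tag{6}$$

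Now apply Lemma 1(2) to each scalar coordinate of block $i$. □

Here is the main result.

**Theorem 1** *Let Assumptions 1–3 and (4) hold. For arbitrary initial estimates, $x^j(k)\to x^*$ for every $j$ in each of the following cases:*

*(a) the agents run Algorithm B;*

*(b) the agents run Algorithm A, and $\pi(k)$ converges.*

*Proof* In both cases, each gain $g_i(k)$ has a limit $c_i>0$. Put

$$V_i(k)=\sum_j\pi^i_j(k)\|x^j_i(k)-x^*_i\|^2,\qquad h_i(x)=(x_i-x_i^*)^{\mathrm T}F_i(x).$$

For $j\ne i$, convexity gives

$$\|x^j_i(k+1)-x^*_i\|^2\le\sum_l[P_i(k)]_{jl}\|x^l_i(k)-x^*_i\|^2.$$

For $j=i$, use the nonexpansiveness of $\Pi_{K_i}$ and expand the square. The same bound results, with the extra terms $-2\alpha_i(k)h_i(\hat x^i(k))+O(\tau_k^2)$. By Lemma 2 and uniform continuity on bounded sets, $h_i(\hat x^i(k))=h_i(y(k))+o(1)$. Multiply by $\pi^i_j(k+1)$, sum over $j$, and use Lemma 1(3):

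$$V_i(k+1)\le V_i(k)-2\tau_k\big[g_i(k)h_i(y(k))+o(1)\big]. \tag{7}$$

Set $V=\sum_iV_i/c_i$ and $q(x)=\sum_i\|x_i-x_i^*\|^2/c_i$. Since $\sum_ih_i=h$, inequality (7) and Lemma 2 give

$$V(k+1)\le V(k)-2\tau_k\big[h(y(k))+o(1)\big],\qquad V(k)=q(y(k))+o(1). \tag{8}$$

Fix $\varepsilon>0$. By (2) and compactness, there is $\mu>0$ such that $h\ge\mu$ on $\{x\in K:q(x)\ge\varepsilon/2\}$. For all large $k$, (8) therefore yields

$$V(k+1)\le\begin{cases}V(k)-\mu\tau_k&\text{if }V(k)\ge\varepsilon,\\ 2\varepsilon&\text{if }V(k)<\varepsilon.\end{cases}$$

As $\sum_k\tau_k=\infty$, $V$ must fall below $\varepsilon$ at some large time, after which it never exceeds $2\varepsilon$. Thus $V(k)\to0$ and $y(k)\to x^*$. Lemma 2 finishes the proof. □

**Remark 1** If a stochastic vector $p$ satisfies $p^{\mathrm T}W(k)=p^{\mathrm T}$ for all $k$, then $\pi(k)=p$ by Lemma 1(3). So case (b) includes fixed weights and doubly stochastic weights.

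The next theorem shows that the condition in (b) cannot be weakened. It is not used in the proof of convergence.

**Theorem 2** *Let Assumptions 2–3 hold, and suppose $\pi(k)$ does not converge. Take $K_i=[-1,1]$ for all $i$. There exist a strongly monotone linear $F$, initial estimates in $K$, and stepsizes satisfying (5), such that no agent's estimate in Algorithm A converges to $x^*$.*

*Proof* The vector $g(k)$ of gains has two distinct positive limit points $a$ and $b$. They are not proportional, because $\sum_i\pi_i(0)a_i=\sum_i\pi_i(0)b_i=1$. After renumbering the agents, choose $\kappa$ with $a_1/a_2>\kappa>b_1/b_2$.

Let $F(x)=\sigma x+\mathrm{col}(x_2,-x_1,0,\dots,0)$, with $\sigma>0$ to be fixed. Then $x^*=0$. Coordinates $3,\dots,n$ will start at zero and so remain zero. We therefore work in the square $[-1,1]^2$.

We first construct a function that one of the two limiting gains always increases. Put

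$$U(x)=x_1^2+\kappa x_2^2+\beta x_1x_2(x_1^2-x_2^2),\qquad D(x,g)=-\sum_{i=1}^2g_iF_i(x)\,\partial_iU(x).$$

For $\sigma=0$,

$$D(x,g)=2(\kappa g_2-g_1)x_1x_2+\beta\big[g_2x_1^4+g_1x_2^4-3(g_1+g_2)x_1^2x_2^2\big].$$

The factor $\kappa g_2-g_1$ is negative at $g=a$ and positive at $g=b$, and $x_1^2x_2^2\le|x_1x_2|$ on the square. So we can fix a small $\beta>0$ such that $U(x)$ and $\max\{D(x,a),D(x,b)\}$ are positive on the square, except at the origin.

Choose $\lambda>0$ with $2\lambda$ below the minimum of $U$ on the boundary of the square. The set $S=\{x\in[-1,1]^2:\lambda\le U(x)\le2\lambda\}$ is compact and avoids both the boundary and the origin. By continuity, we can fix $\sigma>0$ and $\mu>0$ such that

$$\max\{D(x,a),D(x,b)\}\ge2\mu,\qquad\forall x\in S. \tag{9}$$

Next we choose the stepsizes. Start all agents at one point with $U=2\lambda$, and let $\bar x(k)=\sum_j\pi_j(k)x^j(k)$. Call $k$ *good* if $\bar x(k)\notin S$ or $D(\bar x(k),g(k))\ge\mu$. For a small $\theta>0$, set $\tau_k=\theta/\nu$ if $k$ is the $\nu$th good time, and $\tau_k=\theta2^{-k}$ otherwise. This recursion is well defined, since $\bar x(k)$ depends only on earlier stepsizes.

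Below, implied constants do not depend on $k$ or $\theta$. The estimates remain in $K$, so Lemma 1(3) and the bound in (6) give

$$\bar x_i(k+1)-\bar x_i(k)=\pi_i(k+1)\big(x^i_i(k+1)-\hat x^i_i(k)\big)=O(\tau_k). \tag{10}$$

If only finitely many times were good, then $\sum_k\tau_k<\infty$ and $\bar x(k)$ would converge to a point of $S$. Since $a$ and $b$ are limit points of $g(k)$, (9) would then supply infinitely many good times, a contradiction. Hence (5) holds.

The agents start in agreement and $\tau_k\le\theta$, so Lemma 1(2) gives $\hat x^i(k)-\bar x(k)=O(\theta)$ for all $k$. For small $\theta$, the projections are therefore inactive whenever $\bar x(k)\in S$. At such times, (10) and Taylor's formula give

$$U(\bar x(k+1))=U(\bar x(k))+\tau_k\big[D(\bar x(k),g(k))+O(\theta)\big].$$

So, for small $\theta$, $U$ does not decrease at good times with $\bar x(k)\in S$. By (10), any single step changes $U$ by $O(\theta)$, and all the times that are not good change it by $O(\theta)$ in total.

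Suppose $t$ is the first time with $U(\bar x(t))<\lambda$, and let $s<t$ be the last time with $U(\bar x(s))\ge2\lambda$. Then $\bar x(k)\in S$ for $s<k<t$, so $U$ loses only $O(\theta)$ between $s$ and $t$. This is impossible for small $\theta$. Thus $\bar x(k)$ stays away from $0$, and by Lemma 2 no estimate converges to $0$. □

**Remark 2** Fix a graph sequence satisfying Assumptions 2–3. By Theorems 1(b) and 2, the assertion of [1, Theorem 2] holds for all admissible problems, initial estimates and stepsizes *if and only if* $\pi(k)$ converges.

## 5 Comparative discussion

### 5.1 Relation to earlier proofs

The argument in [1] breaks at the lower bound for the term $\Delta_1$ in the proof of its Theorem 1. In the sum

$$\sum_ig_i(k)\,(\bar x_i-x_i^*)^{\mathrm T}\big(F_i(\bar x)-F_i(x^*)\big),$$

the gains are replaced by a common lower bound. That step needs every summand to be nonnegative, but monotonicity controls only their unweighted sum. We instead divide each block by its limiting gain before adding, as the weighted norm of [6] does for a fixed graph.

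The proof of Theorem 1 is also shorter because it uses only the fact that the disagreement tends to zero. The route in [1] goes through geometric estimates for matrix products, a convolution lemma, summability of the stepsize-weighted disagreement, a quasi-Fejér lemma and a subsequence argument. None of these is needed here. We also avoid the supermartingale argument of [4] and the spectral contraction estimates of [6]. In exchange, we need compact sets and obtain no rate, whereas [6] allows unbounded sets and gives linear rates for constant steps.

The individual tools are not new. Lyapunov functions weighted by absolute probabilities appear in [12], and the argument following (8) is familiar from subgradient methods [13]. Destabilization by switching, which underlies Theorems 2 and 3, is well known [14]. We are not aware of an earlier counterexample to [1] or of the characterization in Remark 2.

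### 5.2 Periodically switching graphs

The simulation in [1] uses periodic weights and $\tau_k=2/(k^{0.6}+10)$. Periodic weights need not make $\pi(k)$ converge, but regular stepsizes average out the gains.

**Corollary 1** *Let Assumptions 1–3 and (4) hold. If $W(k+T)=W(k)$ for some $T\ge1$ and all $k$, and $\tau_{k+1}/\tau_k\to1$, then Algorithm A gives $x^j(k)\to x^*$ for every $j$.*

*Proof* The sequence $\pi(k)$ has period $T$, so $\sum_{s=k}^{k+T-1}g_i(s)$ has a limit $c_i>0$. By (6) and Lemma 2, $y(k+1)-y(k)\to0$. The derivation of (7) used only boundedness of the gains. Summing it over one period gives

$$V_i(k+T)\le V_i(k)-2\tau_k\big[c_ih_i(y(k))+o(1)\big].$$

Since $\sum_\nu\tau_{\nu T}=\infty$, the rest of the proof of Theorem 1 applies along the times $\nu T$. Hence $y(\nu T)\to x^*$, so $y(k)\to x^*$, and Lemma 2 applies. □

## 6 Example

The stepsizes in Theorem 2 are tailored to the graphs. The following explicit example works for any prescribed stepsizes.

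Take $n=2$, $K=[-1,1]^2$ and

$$F(x)=c\,\mathrm{col}(x_1+10x_2,\ x_2-10x_1),\qquad c=\frac1{25\sup_k\tau_k}.$$

For instance, $\tau_k=1/(k+25)$ gives $c=1$. The mapping is Lipschitz and strongly monotone, and $x^*=0$. Let every graph be complete, and let both rows of $W(k)$ equal a vector $p(k)$, where

$$p(0)=(0.5,\,0.5),\qquad p(k)\in\{(0.1,\,0.9),\ (0.9,\,0.1)\}\quad(k\ge1).$$

Assumptions 1–3 hold with $\varrho=1$ and $\eta=0.1$.

**Theorem 3** *For any stepsizes satisfying (4), and in particular (5), there is such a sequence $\{p(k)\}$ for which Algorithm A, started at $x^1(0)=x^2(0)=\mathrm{col}(1,0)$, has neither estimate converging to $x^*$.*

*Proof* Both agents form the same aggregate $v(k)=\hat x^1(k)=\hat x^2(k)\in K$. Since $z^i_i(0)=1$ and $z^i_i(k)=1/2$ for $k\ge1$, they also use the same step $\alpha_k\le2\tau_k$. By (3),

$$v_i(k+1)=v_i(k)+p_i(k+1)\Big[\Pi_{[-1,1]}\big(v_i(k)-\alpha_kF_i(v(k))\big)-v_i(k)\Big]. \tag{11}$$

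Hence $\|v(k+1)-v(k)\|\le\frac{2\sqrt{101}}{25}\|v(k)\|$. This factor is less than one, so $v(k)$ is never zero.

Put $A_k=2v_1(k)+v_2(k)$ and $B_k=2v_2(k)-v_1(k)$. Choose $p(k+1)=(0.1,0.9)$ if $|A_k|\ge|B_k|$, and $p(k+1)=(0.9,0.1)$ otherwise. When the projections are inactive, substitution in (11) gives

$$\begin{aligned}A_{k+1}&=A_k+\tfrac{c\alpha_k}{50}(147A_k-146B_k)&&\text{if }|A_k|\ge|B_k|,\\ B_{k+1}&=B_k+\tfrac{c\alpha_k}{50}(147B_k+146A_k)&&\text{if }|A_k|<|B_k|.\end{aligned}$$

In each case the increment has the sign of the quantity being updated. So $\max\{|A_k|,|B_k|\}$ does not decrease at such a step.

If $v(k)\to0$, the projections would eventually be inactive. This maximum would then be positive, eventually nondecreasing and convergent to zero, which is impossible. Since $x^i(k+1)-v(k)\to0$, neither estimate converges to $0$. □

Here $F$ is the pseudo-gradient of the zero-sum game with costs $\pm c\,(x_1^2/2+10x_1x_2-x_2^2/2)$. The example therefore also refutes [1, Corollary 2]. Algorithm B converges on the same data by Theorem 1(a).

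## 7 Conclusion

The main theorem of [1] fails because its rescaling tracks $\pi(0)$ while the blocks are actually weighted by $\pi(k+1)$. Under Assumptions 1–3 and (4), one short argument proves convergence of the original algorithm when $\pi(k)$ converges, and of the repaired algorithm on every admissible graph sequence. Rates of convergence and unbounded constraint sets are not treated here.

## References

1. Zhang, Y., Tang, Y., Tu, Z., & Hong, Y. (2024). Distributed algorithm for solving variational inequalities over time-varying unbalanced digraphs. *Control Theory and Technology, 22*, 431–441.
2. Facchinei, F., & Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.
3. Ye, M., & Hu, G. (2017). Distributed Nash equilibrium seeking by a consensus based approach. *IEEE Transactions on Automatic Control, 62*(9), 4811–4818.
4. Salehisadaghiani, F., & Pavel, L. (2016). Nash equilibrium seeking with non-doubly stochastic communication weight matrix. arXiv:1612.07179.
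5. Bianchi, M., & Grammatico, S. (2021). Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate. *IEEE Control Systems Letters, 5*(2), 499–504.
6. Bianchi, M., & Grammatico, S. (2020). Nash equilibrium seeking under partial-decision information over directed communication networks. arXiv:2009.04981.
7. Mai, V. S., & Abed, E. H. (2016). Distributed optimization over weighted directed graphs using row stochastic matrix. In *American Control Conference*.
8. Lou, Y., Hong, Y., Xie, L., Shi, G., & Johansson, K. H. (2016). Nash equilibrium computation in subnetwork zero-sum games with switching communications. *IEEE Transactions on Automatic Control, 61*(10), 2920–2935.
9. Nguyen, D. T. A., Nguyen, D. T., & Nedić, A. (2023). Distributed Nash equilibrium seeking over time-varying directed communication networks. arXiv:2201.02323.
10. Liang, L., Song, Y., & Yuan, K. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.
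11. Seneta, E. (1981). *Non-negative Matrices and Markov Chains*. Springer.
12. Touri, B., & Nedić, A. (2014). Product of random stochastic matrices. *IEEE Transactions on Automatic Control, 59*(2), 437–448.
13. Shor, N. Z. (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.
14. Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.
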